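# CRITICAL SHELL AND CELL VOLUMES FOR CLUSTERING METHODS IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Density Clustering and Mode Analysis delimit clusters in a sample of size $t$ by inspecting regions of volume $\sigma\log t/t$. We ask how large these regions must be for the total number of local searches to be finite. The objective is a smooth function of $n\ge2$ variables whose relevant level set has a regular boundary inside the search cube. For Density Clustering on separated wells with nondegenerate tips, no $\sigma$ is large enough. The critical volume has order $(\log t/t)^{2/3}$ in the plane and $(\log\log t/t)^{2/(n+1)}$ for $n\ge3$, and we find its constant. For Mode Analysis, the critical $\sigma$ does not depend on the objective. It equals $1/(3-3\log2)$ in the plane and has order $n^{3/2}(2.4626\ldots)^{-n}$ in general.

*Key words:* Global optimization, clustering, spacings, large deviations.

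## 1. Introduction

Let $f$ be a smooth function of $n$ variables whose global minimum is sought in the unit cube. A *clustering method* repeatedly enlarges a uniform sample, retains the fraction $\gamma$ of the points with the lowest values, and divides this *reduced sample* into groups. It starts local searches from points that it cannot attribute to a known minimum. Searches are expensive, so one would like their total number to stay finite even if the sampling never ends.

Rinnooy Kan and Timmer (1987a) analyze three such methods. Each decides where a cluster ends by inspecting a small region. This is an ellipsoidal shell in *Density Clustering* (Törn, 1976; Boender et al., 1982), a ball in *Single Linkage*, and a grid cell in *Mode Analysis* (after Wishart, 1969). At sample size $t$, all three regions are given the volume

$$\sigma\log t/t. \tag{1}$$

The number of searches is shown to be finite with probability 1 for Single Linkage if $\sigma>4$, and for Mode Analysis if $\sigma>20$. No such guarantee is given for Density Clustering, whose errors on level sets that are not ellipsoids are regarded as unpredictable.

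The subsequent theory has dealt with balls (Rinnooy Kan and Timmer, 1987b; Locatelli, 1998; Locatelli and Schoen, 1999; Larson and Wild, 2018), for which the scale (1) is well understood. Suppose that two sample points in a fixed smooth connected domain are joined when one lies in the ball of volume (1) around the other. Then the critical value for connectivity is $\sigma=2-2/n$ (Penrose, 1999; see Penrose and Yang, 2024, for the fluctuations).

Is (1) also the right volume for shells and cells? This does not seem to have been asked. We answer it for $n\ge2$ and $f\in C^2$ with finitely many stationary points, assuming that the level set of measure $\gamma$ lies inside the cube and has no stationary point on its boundary.

For Density Clustering, which requires nondegenerate minima, the right volume turns out to be

$$w_t=\Big(\frac{\sigma\ell_t}{t}\Big)^{2/(n+1)},\qquad \ell_t=\begin{cases}\frac16\log t& (n=2),\\ \log\log t&(n\ge3).\end{cases} \tag{2}$$

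With $\sigma$ large enough, depending on $f$, the number of searches is then finite (Theorem 5). More can be said if $f$ has *separated wells*. This means that each component of the level set holds one minimum, and that its circumscribed Hessian ellipsoid touches it at one nondegenerate point and avoids the other components. In this case (1) causes searches from a positive fraction of the sample, whatever the value of $\sigma$ (Theorem 4). We also find the exact critical $\sigma$ in (2) (Theorem 6). The plane is exceptional because there the sample quantile moves across many shells.

For Mode Analysis the scale (1) is right. The critical value $\sigma_n$ is given by an extremal problem for lattice cubes cut by a half-space, and is the same for all $f$ (Theorem 8). We show that $\sigma_2=1.086\ldots$ (Theorem 9) and that $\sigma_n$ decreases exponentially, with exact asymptotics (Theorem 10). Compared with the connectivity threshold for balls, cells thus need slightly more points in the plane and exponentially fewer in high dimensions.

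The results closest to those on shells concern maximal spacings from a fixed univariate distribution. Deheuvels (1984) gives strong laws, and Deheuvels (1986) gives weak limits for densities that vanish at an endpoint. In our setting the endpoint itself moves with the sample. The exponent $2/(n+1)$ is familiar from random convex hulls (Dümbgen and Walther, 1996). For clustering based on local counts, Chaudhuri and Dasgupta (2010) and Steinwart (2015) obtain rates, but not critical constants. Our discretizations follow the usual pattern for strong laws of this kind (Erdős and Rényi, 1970; Penrose, 2003).

Section 2 collects the facts that we need about the reduced sample. Sections 3 and 4 treat the two methods and can be read independently.

## 2. The reduced sample

Let $n\ge2$, let $S=[0,1]^n$, and let $m$ be Lebesgue measure. The points $X_1,X_2,\ldots$ are independent and uniform on $S$, and $N$ of them are added in each iteration. We identify iteration $k$ with its sample size $t=kN$ and omit harmless roundings. The letter $c$ denotes positive constants.

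The function $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$, and has finitely many stationary points in $S$. Put
$$L(y)=\{x\in S\mid f(x)\le y\},\qquad \phi(y)=m(L(y)).$$
Fix $\gamma\in(0,1)$ and define $y_\gamma$ by $\phi(y_\gamma)=\gamma$. The reduced sample consists of the $\lceil\gamma t\rceil$ best points. If $\hat y_t$ is the largest of their values, it is the part of the sample in $L(\hat y_t)$.

As in Rinnooy Kan and Timmer (1987a), a local search $P$ started in a component of a level set ends at a local minimum in that component. We add one assumption, which is in force throughout.

(A) *The set $L(y_\gamma)$ lies in the interior of $S$, and $g\neq0$ on $\Sigma=\{x\in S\mid f(x)=y_\gamma\}$.*

By the implicit function theorem, the following holds for $y$ near $y_\gamma$. The function $\phi$ is $C^1$ with $\phi'>0$. Each of the finitely many components $C$ of $L(y_\gamma)$ continues to a component $C(y)$ of $L(y)$, and there are no others. The set $C(y)$ increases with $y$ and is Lipschitz in $y$ for the Hausdorff distance. Each of its boundary points lies on a ball of fixed radius contained in it.

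Let $W_t(y)=\#\{i\le t\mid f(X_i)\le y\}-t\phi(y)$. Two classical results, applied to the uniform variables $\phi(f(X_i))$, read as follows.

**Proposition 1** (Chung, 1949; Bahadur, 1966). *With probability 1, $\sup_y|W_t(y)|\le\sqrt{t\log\log t}$ for all large $t$, and*
$$\phi(\hat y_t)=\gamma-W_t(y_\gamma)/t+O(t^{-3/4}\log t).\qquad\square \tag{3}$$

In particular, there is a nonrandom $c$ such that, with probability 1, for all large $t$,
$$|\hat y_t-y_\gamma|\le c\sqrt{\log\log t/t}. \tag{4}$$

We also use a standard *Poisson comparison*. A Poisson variable with integer mean $t$ equals $t$ with probability at least $1/(3\sqrt t)$. Hence an event concerning $t$ independent points is at most $3\sqrt t$ times as likely as it is for a Poisson sample of mean size $t$.

## 3. Density Clustering

In this section $H$ is positive definite at every local minimum. For a minimum $x^*$, let $V(x)=V_{x^*}(x)$ be the volume of the ellipsoid
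$$\{z\mid (z-x^*)^{\rm T}H(x^*)(z-x^*)\le(x-x^*)^{\rm T}H(x^*)(x-x^*)\}.$$
Given a volume $w_t$, the $i$-th *shell* around $x^*$ is $\{(i-1)w_t<V\le iw_t\}$. Iteration $t$ runs as follows.

*Step 1.* Form the reduced sample and declare all its points unclustered.

*Step 2.* Stop if no unclustered point remains. If a known minimum in $L(\hat y_t)$ has not yet been a seed in this iteration, take it as the seed and go to Step 3. Otherwise apply $P$ to the best unclustered point. If the result is known, assign this one point to its cluster and repeat Step 2. If the result is new, take it as the seed.

*Step 3.* Add the unclustered points in shells $1,2,\ldots$ to the cluster of the seed, until some shell yields none. Return to Step 2.

We say that $f$ has *separated wells* if every component $C$ of $L(y_\gamma)$ has three properties:

- It contains exactly one local minimum $x^*$.
- The maximum of $V_{x^*}$ over $C$ is attained at a single point $\xi$, the *tip*, which is a nondegenerate maximum of $V_{x^*}$ on $\partial C$.
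- On all other components, $V_{x^*}>V_{x^*}(\xi)$.

An example, for small $\gamma$, is $\|x\|^2+x_1^3$ with the origin moved to the centre of $S$.

### 3.1. The original shells

Put $\alpha=(n+1)/2$. For a minimum $x^*\in L(y_\gamma)$ and any component $C$, write $V(C(y))=[a(y),b(y)]$. Let $\mu_y$ be the image under $V$ of Lebesgue measure on $C(y)$. Near $y_\gamma$, all the functions $a$ and $b$ have a common Lipschitz constant $K$.

**Lemma 2.** (i) *For $y$ near $y_\gamma$, the density of $\mu_y$ at $v\in[a(y),b(y)]$ is at least $c\min\{v-a(y),b(y)-v\}^{\alpha-1}$. If $x^*\in C$, then $a(y)=0$ and the density equals 1 near 0.*

(ii) *If $f$ has separated wells and $x^*\in C$, then $b$ is $C^1$ with $b'>0$. Moreover, there is a $\kappa_C>0$ such that*
$$\mu_y([b(y)-d,b(y)])=(\kappa_C+o(1))\,d^\alpha\quad\text{as }y\to y_\gamma,\ d\downarrow0. \tag{5}$$

**Proof.** (i) After a linear change of variables the ellipsoids are concentric balls. The density at $v$ is then the fraction of the sphere $\{V=v\}$ that lies in $C(y)$. This gives the second statement.

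A farthest point of $C(y)$ lies on a ball of fixed radius inside $C(y)$, tangent to $\{V=b(y)\}$. For $d$ below a fixed $\delta$, this ball cuts a cap of diameter at least $c\sqrt d$ from $\{V=b(y)-d\}$. The density there is therefore at least $cd^{(n-1)/2}$. The same argument applies at a nearest point if $x^*\notin C$.

For the remaining values of $v$, join $\{V<a(y_\gamma)+\delta/2\}$ to $\{V>b(y_\gamma)-\delta/2\}$ by a path in the interior of $C$. A fixed tube around the path lies in $C(y)$ for all $y$ near $y_\gamma$, and bounds the density from below.

(ii) Only a neighbourhood of $\xi$ matters. Choose smooth coordinates $(z,V)$ there, with $z\in\mathbb R^{n-1}$, $z(\xi)=0$ and Jacobian 1 at $\xi$. Since $g(\xi)$ is a positive multiple of $\nabla V(\xi)$, the set $C(y)$ is locally $\{V\le F(z,y)\}$ with $F\in C^2$ and $\partial_yF>0$. By assumption, $Q=-\partial_z^2F(0,y_\gamma)$ is positive definite. Hence $b(y)=\max_zF(z,y)$ is $C^1$ with $b'>0$. Taylor expansion at the maximizer gives (5), with
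$$\kappa_C=\int(1-\tfrac12z^{\rm T}Qz)_+\,dz=\frac{(2\pi)^{(n-1)/2}}{\Gamma(\alpha+1)\sqrt{\det Q}}.\qquad\square \tag{6}$$

For separated wells we put $\kappa=\min_C\kappa_C$.

**Lemma 3.** *Let $f$ have separated wells and let $w_t\to0$. With probability 1 the following holds for all large $t$. No cluster contains a point from a component other than that of its seed. If a shell around $x^*\in C$ contains no sample point of $C(\hat y_t)$, then $P$ is applied to every sample point of $C(\hat y_t)$ beyond that shell.*

**Proof.** By (4), the set $\{V\le b(\hat y_t)+2w_t\}$ eventually meets no other component. It contains a shell lying entirely beyond $C(\hat y_t)$, where Step 3 stops at the latest. This proves the first claim. In the second situation, Step 3 stops at or before the given shell. No other cluster reaches the points beyond it, so they can only be assigned in Step 2. □

Now let $f$ have separated wells and let $w_t=\sigma\log t/t$. Fix a well and write $b=b(y_\gamma)$. Since $\alpha>1$, (5) allows us to fix first $d>0$ and then $y^-<y_\gamma<y^+$ such that
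$$\mu_{y^+}([b-2d,b-d])\le\frac d{8\sigma},\qquad \mu_{y^-}((b-d,\infty))>0.$$
At least $d/w_t-2$ shells have their range in $[b-2d,b-d]$. At most $d/(4w_t)$ of them meet $C(y^+)$ in a volume exceeding $w_t/(2\sigma)=\log t/(2t)$. A Poisson sample misses each of the other intersections independently, with probability at least $t^{-1/2}$. For large $t$, the actual sample therefore hits them all with probability at most
$$3\sqrt t\,\exp\big(-d\sqrt t/(2\sigma\log t)\big),$$
which is summable.

Eventually $y^-<\hat y_t<y^+$. By the Borel–Cantelli lemma and Lemma 3, $P$ is then applied to every sample point in $C(y^-)\cap\{V>b-d\}$, a fixed set of positive measure. The law of large numbers completes the proof of our first result.

**Theorem 4.** *Let $f$ have separated wells and let $w_t=\sigma\log t/t$, with any $\sigma>0$. There is a $c>0$ such that, with probability 1, Density Clustering starts local searches from at least $ct$ different points in every sufficiently late iteration $t$.* □

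### 3.2. A sufficient volume

Let $w_t$ now be given by (2). We show that, for suitable $\sigma$, the following holds with probability 1 for all large $t$:

$$\text{every interval of length }w_t\text{ in }[a(\hat y_t),b(\hat y_t)]\text{ contains some }V(X_i)\text{ with }i\le t,\ X_i\in C(\hat y_t). \tag{7}$$

Fix $0<\varepsilon\le1/6$ and let $T$ run through the powers of $1+\varepsilon$. Consider the iterations $T\le t\le(1+\varepsilon)T$, and let $w=w_{(1+\varepsilon)T}$ be their smallest shell volume. Cover the range allowed by (4) with a net of levels at spacing $\varepsilon w/K$. The number of levels is
$$O\big(1+w^{-1}\sqrt{\log\log T/T}\big)=\begin{cases}O(T^{1/6})&(n=2),\\O(1)&(n\ge3).\end{cases} \tag{8}$$

For a level $y$ in the net, the *test intervals* are the open subintervals of $[a(y),b(y)]$ of length $w'=(1-3\varepsilon)w$ with right end in $b(y)-\varepsilon w\mathbb Z$. A test interval *fails* if it contains no $V(X_i)$ with $i\le T$ and $X_i\in C(y)$.

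If none fails, then (7) holds for these iterations. Indeed, let $y$ be the largest net level not exceeding $\hat y_t$. An interval as in (7) meets $[a(y),b(y)]$ in length at least $(1-2\varepsilon)w$, and so contains a test interval.

For each $j\ge0$, at most two test intervals have their distance from the nearer end of $[a(y),b(y)]$ in $[j\varepsilon w,(j+1)\varepsilon w)$. By Lemma 2(i), these have $\mu_y$-measure at least $cw^\alpha(1+j\varepsilon)^{\alpha-1}$. Since $Tw^\alpha\ge\sigma\ell_T/(1+\varepsilon)$, the probability of a failure at level $y$ is at most
$$2\sum_{j\ge0}\exp\big(-c\sigma\ell_T(1+j\varepsilon)^{\alpha-1}\big). \tag{9}$$
For large $\sigma$ this is $O(e^{-\beta\ell_T})$ with $\beta>1$.

Suppose instead that $f$ has separated wells, $x^*\in C$, and merely $\sigma\kappa>1$. Choose $\varepsilon$ and $\beta$ so that
$$1<\beta<\sigma\kappa(1-3\varepsilon)^\alpha/(1+\varepsilon).$$
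The terms of (9) beyond a fixed $j_0$ sum to $O(e^{-\beta\ell_T})$. Boundedly many test intervals remain. Those near 0 have measure $w'$, which is much larger than $w^\alpha$. Those near $b(y)$ have measure at least $(\kappa-o(1))w'^\alpha$, by (5) and the inequality $(d+w')^\alpha-d^\alpha\ge w'^\alpha$. So the probability of a failure at level $y$ is again $O(e^{-\beta\ell_T})$.

Multiplying by (8) gives $O(T^{-(\beta-1)/6})$ for $n=2$ and $O((\log T)^{-\beta})$ for $n\ge3$. Both bounds are summable over the powers of $1+\varepsilon$, and (7) follows.

Suppose that (7) holds for all the finitely many pairs $(x^*,C)$. Step 3 cannot then stop at a shell that has points of a wholly unclustered component on both sides. Nor can it stop before exhausting the component of its seed, if that component was unclustered. By induction, at every visit to Step 2 each component is wholly clustered or wholly unclustered, and the components of all earlier seeds are clustered. Every search thus starts in a component without a known minimum, and finds a new one. For separated wells, Lemma 3 shows that this argument needs (7) only when $x^*\in C$. We obtain the following theorem.

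**Theorem 5.** *There is a $\sigma_f<\infty$ such that, for $\sigma>\sigma_f$, Density Clustering with the shell volumes (2), or any larger ones, starts finitely many local searches with probability 1. If $f$ has separated wells, the volumes (2) have this property for every $\sigma>1/\kappa$.* □

In particular, $w_t=(\log^2t/t)^{2/(n+1)}$ suffices without any knowledge of $f$. For separated wells, Lemma 3 also shows that the minimum of every well is found.

### 3.3. The critical constant

Let $f$ have separated wells and let $\sigma\kappa<1$ in (2). Take a well with $\kappa_C=\kappa$, and choose $\varepsilon\le1/6$ and $\beta$ with
$$\sigma\kappa(1+3\varepsilon)^\alpha(1+\varepsilon)^2<\beta<1.$$
For a level $y$ and a width $w$, put $y^+=y+\varepsilon w/K$ and $v=b(y)-\varepsilon w$, and define
$$A=\{x\in C(y^+)\mid v-(1+\varepsilon)w<V(x)\le v\},\qquad B=\{x\in C(y)\mid V(x)>v\}.$$
By (5), as $y\to y_\gamma$ and $w\to0$,
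$$m(A)\le(\kappa+o(1))(1+3\varepsilon)^\alpha w^\alpha,\qquad m(B)=(\kappa+o(1))\varepsilon^\alpha w^\alpha. \tag{10}$$

A search is started in a late iteration $t$ if three conditions hold:

(a) the first $t$ points miss $A$ and hit $B$;

(b) $y\le\hat y_t\le y^+$;

(c) $w_t\le w$, and the fractional part of $v/w_t$ is less than $\varepsilon$.

Indeed, shell number $\lfloor v/w_t\rfloor$ then meets $C(\hat y_t)$ only inside $A$, and Lemma 3 applies to the point in $B$.

*The case $n\ge3$.* In iteration $t$ take $w=w_t$ and $y=y_\gamma-\varepsilon w/(2K)$. Then $v/w_t=b(y_\gamma)/w_t+\text{const}+o(1)$. The increments of this quantity tend to 0, while its growth between $t$ and $2t$ tends to infinity. Fix $\eta>0$ with $(1+\eta)\beta<1$. For all large $j$ we can therefore choose an iteration
$$t_j\in[\exp(j^{1+\eta}),\,2\exp(j^{1+\eta})]$$
that satisfies (c).

Choose $\delta>0$ such that $\phi(y^+)-\gamma$ and $\gamma-\phi(y)$ are at least $3\delta w$. Let $E_j$ be the event that the points with indices in $(t_{j-1},t_j]$ miss $A$, hit $B$, and satisfy
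$$|W_{t_j}(z)-W_{t_{j-1}}(z)|\le\delta t_jw\quad\text{for }z=y,y^+.$$
The events $E_j$ are independent.

By (10), the set $A$ is missed with probability at least $(\log t_j)^{-\beta}$. Given this, the new points are independent and uniform on $S\setminus A$. They hit $B$ with probability tending to 1, because $t_jm(B)\to\infty$. The last requirement also holds with probability tending to 1, by Chebyshev's inequality, because $m(A)=o(w)$ and $t_jw^2\to\infty$. It is here that $n\ge3$ is used. Hence $\sum\Pr[E_j]=\infty$, and infinitely many $E_j$ occur with probability 1.

The first $t_{j-1}$ points eventually do no harm. They miss $A$, since $t_{j-1}m(A)=O(\ell_{t_j}t_{j-1}/t_j)$ is summable. By Proposition 1, $\sup|W_{t_{j-1}}|=o(\sqrt{t_j})=o(t_jw)$. For large $j$, the event $E_j$ thus implies (a). It also implies that $L(y)$ holds fewer than $\lceil\gamma t_j\rceil$ points and $L(y^+)$ holds more, which gives (b).

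*The case $n=2$.* Here the quantile will find a suitable level by itself. Consider the iterations from $T$ to $T'=(1+\varepsilon)T$. Put $w=w_T$, which has order $(\log T/T)^{2/3}$, and $\eta=(1-\beta)/12$. Take the levels $y\in y_\gamma+K'w\mathbb Z$ within $T^{-1/3}$ of $y_\gamma$. Since $b'>0$, all the corresponding sets $A$ and $B$ are disjoint if the constant $K'$ is large.

Let $\Pi$ be an independent Poisson process of rate 1. Call a level a *trap* if the first $\Pi((1+\varepsilon)T')$ points miss $A$ and the first $\Pi(T/2)$ points hit $B$. The levels are traps independently, each with probability at least $T^{-\beta/6}$ by (10). An interval of length $T^{-1/2-\eta}$ in our range contains $T^{1/6-\eta-o(1)}$ levels. It is thus free of traps with probability at most $\exp(-T^{\eta-o(1)})$.

With probability tending to 1, therefore, every such interval contains a trap, and also $\Pi(T/2)\le T$ and $\Pi((1+\varepsilon)T')\ge T'$. Every trap then satisfies (a) for all $t\in[T,T']$.

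By (3) and the central limit theorem, $\sqrt T(\hat y_{T'}-\hat y_T)$ has a nondegenerate normal limit. By Hoeffding's inequality, with probability tending to 1,
$$|W_t(y_\gamma)-W_{t'}(y_\gamma)|\le T^{1/4}\quad\text{whenever }t,t'\in[T,T'],\ |t-t'|\le T^{2/5}.$$
Using Proposition 1 again, we find that with probability tending to 1
$$|\hat y_{T'}-\hat y_T|\ge3T^{-1/2-\eta},\qquad |\hat y_t-\hat y_{t'}|\le T^{-7/10}=o(w)\ \text{ for all such }t,t'. \tag{11}$$

By (4), the interval between $\hat y_T$ and $\hat y_{T'}$ lies in our range, so its middle third contains a trap $y$. The quantile passes the midpoint of $[y,y^+]$. By (11), condition (b) therefore holds on a stretch of $[T,T']$ of length $T^{2/5}$. On this stretch $v/w_t$ grows in steps of order $1/(Tw)=T^{-1/3-o(1)}$, and by $T^{1/15-o(1)}$ in total. Hence (c) holds somewhere on it.

A search is thus started between $T$ and $T'$ with probability tending to 1. This implies that infinitely many searches are started with probability 1. In combination with Theorem 5, we have the following result.

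**Theorem 6.** *Let $f$ have separated wells, let $\kappa$ be the least of the constants (6), and let $w_t$ be given by (2). With probability 1, the total number of local searches started by Density Clustering is finite if $\sigma>1/\kappa$ and infinite if $\sigma<1/\kappa$.* □

## 4. Mode Analysis

Iteration $t$ of Mode Analysis can be described as follows.

*Step 1.* Form the reduced sample, and divide $S$ into cubic cells of side $h_t=1/\lfloor(t/(\sigma\log t))^{1/n}\rfloor$.

*Step 2.* Call a cell *full* if it holds more than $\frac12th_t^n$ reduced sample points, and *empty* otherwise. Cells are neighbours if their closures meet. The clusters are the maximal connected sets of full cells.

*Step 3.* In each cluster without a known minimum, apply $P$ to the best point, unless this point is within distance $\tau$ of $\partial S$ or within distance $\upsilon$ of a known stationary point.

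As in Rinnooy Kan and Timmer (1987a), we assume that a search started within distance $\upsilon$ of a stationary point makes that point known. There are then only finitely many such searches. The tolerances $\tau,\upsilon>0$ are taken smaller than the distances from $\Sigma$ to $\partial S$ and to the stationary points, respectively. No assumption on wells or Hessians is needed in this section.

### 4.1. The critical constant

For $|z|\le\frac12$ put
$$\psi(z)=z-\tfrac12\log(1+2z),\qquad \psi_+(z)=\psi(\max\{z,0\}),\qquad\psi_-(z)=\psi(\min\{z,0\}),$$
with $\psi(-\frac12)=\infty$. Let $I=\psi(\frac12)=\frac12(1-\log2)$. Direct maximization shows that
$$\psi_-(z)=\sup_{\theta\ge0}\{\tfrac12\theta-(\tfrac12+z)(e^\theta-1)\}, \tag{12}$$
and that $\psi_+(z)$ is the same supremum over $\theta\le0$.

For $u\in\mathbb R^n\setminus\{0\}$, define the odd nondecreasing function
$$G_u(s)=m\{x\in[-\tfrac12,\tfrac12]^n\mid u^{\rm T}x\le s\}-\tfrac12.$$
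The half-space $\{u^{\rm T}x\ge s\}$ occupies the fraction $\frac12+G_u(u^{\rm T}p-s)$ of the unit cube centred at $p$. With $D=\{-1,0,1\}^n$, let
$$J(u,s)=\psi(G_u(-s))+\sum_{p\in D}\psi_+\big(G_u(u^{\rm T}p-s)\big)\qquad(s\ge0). \tag{13}$$
This will be the large deviation cost of a full cell whose neighbours are all empty. Finally, put
$$J_n=\inf_{u\ne0,\ s\ge0}J(u,s),\qquad \sigma_n=\frac{1-1/n}{J_n}. \tag{14}$$

The value $J(u,s)$ is finite exactly when $s<\frac12\|u\|_1$, and $J$ is continuous there. The term $p=\operatorname{sign}u$ and the choice $u=(1,0,\ldots,0)$, $s=0$ give, respectively,
$$I\le J_n\le3^{n-1}I. \tag{15}$$

The grid and the level both change with $t$, and the next lemma controls all their positions at once. We say that sets *converge* to a closed set $\Lambda$ if they eventually contain each compact subset of its interior and eventually avoid each compact subset of its complement.

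**Lemma 7.** *With probability 1, the following holds along every sequence of iterations $t\to\infty$ and cell centres $o_t$. Suppose that $(L(\hat y_t)-o_t)/h_t$ converges to $\Lambda$, which is a half-space or $\mathbb R^n$. Let $\Lambda$ occupy the fraction $\frac12+z_i$ of the unit cube centred at $p_i$, for distinct $p_0,\ldots,p_l\in\mathbb Z^n$. If the cell centred at $o_t+h_tp_i$ is eventually full for $i=0$ and empty for $i\ge1$, then*
$$\sigma\Big(\psi_-(z_0)+\sum_{i=1}^l\psi_+(z_i)\Big)\le\begin{cases}1-1/n&\text{if }\Lambda\text{ is a half-space},\\1&\text{if }\Lambda=\mathbb R^n.\end{cases} \tag{16}$$

**Proof.** A *pattern* consists of a rational $\varepsilon>0$, an integer $R$, rationals $\theta_0\ge0\ge\theta_1,\ldots,\theta_l$, and disjoint sets $U_0,\ldots,U_l$, each a finite union of closed rational boxes. There are countably many patterns.

Given a pattern, let $T$ be a power of $1+\varepsilon$ and put $h=(\sigma\log T/T)^{1/n}$. Consider an anchor $o\in\varepsilon h\mathbb Z^n\cap S$ for which all the sets $o+hU_i$ lie in $S$. The pattern *occurs* at $o$ if:

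- $o+hU_0$ holds at least $\frac12(1-\varepsilon)\sigma\log T$ of the first $(1+\varepsilon)T$ points;
- each other $o+hU_i$ holds at most $\frac12(1+\varepsilon)\sigma\log T$ of the first $T$ points.

Let $N_i$ be these counts. Apply Markov's inequality to $\exp(\sum\theta_iN_i)$, factorize over the sample points, and use $1+x\le e^x$. The probability of an occurrence at $o$ is then at most $T^{-\sigma\Gamma+o(1)}$, where
$$\Gamma=\tfrac12(1-\varepsilon)\theta_0-(1+\varepsilon)m(U_0)(e^{\theta_0}-1)+\sum_{i\ge1}\big[\tfrac12(1+\varepsilon)\theta_i-m(U_i)(e^{\theta_i}-1)\big].$$
There are $O(T)$ anchors, of which $O(T^{1-1/n})$ are within distance $Rh$ of $\Sigma$. By the Borel–Cantelli lemma, with probability 1 every pattern with $\sigma\Gamma>1$ occurs for only finitely many $T$. Likewise, every pattern with $\sigma\Gamma>1-1/n$ occurs within distance $Rh$ of $\Sigma$ for only finitely many $T$.

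Now suppose that a sequence violates (16). Let $\Lambda_i$ be the intersection of $\Lambda$ with the closed unit cube at $p_i$. For $i\ge1$, take $U_i$ inside the interior of $\Lambda_i$. Take $U_0$ to be a neighbourhood of $\Lambda_0$ disjoint from the other $U_i$. By (12), we can choose the $\theta_i$ and then these sets so that $\sigma\Gamma$ exceeds the right side of (16) for all small $\varepsilon$.

For $T\le t<(1+\varepsilon)T$, let $o$ be the anchor nearest to $o_t$. For large $t$ we have $\|o-o_t\|\le\sqrt n\,\varepsilon h$ and $|h_t/h-1|\le\varepsilon$. If $\varepsilon$ is small, the part of $L(\hat y_t)$ in the $i$-th cell therefore contains $o+hU_i$ for $i\ge1$, and is contained in $o+hU_0$ for $i=0$. As $th_t^n\sim\sigma\log T$, the pattern occurs for infinitely many $T$.

If $\Lambda$ is a half-space, then $o_t$ is within $O(h)$ of $\{f=\hat y_t\}$. By (4) and $n\ge2$, this surface is within $o(h)$ of $\Sigma$. For a suitable $R$ the occurrences thus lie within distance $Rh$ of $\Sigma$. In both cases we have a contradiction. □

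*The case $\sigma>\sigma_n$.* Suppose that infinitely many searches are started, on an outcome for which (4) and Lemma 7 hold. Along some sequence of iterations they start at points $\bar x_t$ at distance at least $\upsilon$ from all stationary points, where $\|g\|$ is bounded below. Let $o_t$ be the centre of the cell of $\bar x_t$. Let $M_t\subset\mathbb Z^n$ index the cells of its cluster, so that $0\in M_t$. Passing to a subsequence, we may assume that $M_t\to M$ pointwise and
$$-\frac{g(o_t)}{\|g(o_t)\|}\to u,\qquad \frac{f(o_t)-\hat y_t}{h_t\|g(o_t)\|}\to s\in[-\infty,\infty).$$

The rescaled level sets then converge to $\{u^{\rm T}x\ge s\}$. Each cell of $M$ is eventually full, and each neighbour of $M$ outside $M$ is eventually empty. Since $\bar x_t$ is the best point of its cluster, $u^{\rm T}p\le\sqrt n$ for all $p\in M$.

Let $s$ be finite. Choose $p_0\in M$ such that $\sup_Mu^{\rm T}p-u^{\rm T}p_0$ is smaller than every positive value of $u^{\rm T}p$ on $D$. All cells $p_0+p$ with $p\in D$ and $u^{\rm T}p>0$ are then empty. With $s'=s-u^{\rm T}p_0$, the bracket in (16) equals
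$$\psi_-(G_u(-s'))+\sum_{p\in D,\ u^{\rm T}p>0}\psi_+(G_u(u^{\rm T}p-s'))\ \ge\ J(u,\max\{s',0\})\ \ge\ J_n .$$
This contradicts $\sigma>\sigma_n$.

Let $s=-\infty$. Every empty cell now contributes $I$ to (16), so $M$ has finitely many neighbours outside itself. The complement of a large box in $\mathbb Z^n$ is connected, and so it is contained in $M$ or disjoint from it. The first alternative is excluded because $M$ lies in a half-space. Hence $M$ is finite. A cell of $M$ with the largest first coordinate and one with the smallest provide $2\cdot3^{n-1}$ empty cells. By (15) and (16), $2\sigma J_n\le1$. This contradicts $2\sigma J_n>2-2/n\ge1$.

*The case $\sigma<\sigma_n$.* By continuity, choose a unit vector $u$ with $u_1/u_2$ irrational and an $s\ge0$ such that $\sigma J(u,s)<1-1/n$. At a minimizer $x_0$ of $u^{\rm T}x$ over $L(y_\gamma)$ we have $-g/\|g\|=u$.

Fix $\varepsilon>0$. Since $u^{\rm T}\mathbb Z^n$ is dense in $\mathbb R$, there is an $R$ such that the values $u^{\rm T}p$ with $\|p\|\le R$ come within $\varepsilon$ of every point of $[-s-\sqrt n,\sqrt n]$. Take a ball around $x_0$ in which $-g/\|g\|$ is within $\varepsilon/(R+2\sqrt n)$ of $u$, and which keeps away from the regions excluded in Step 3.

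Let $|y-y_\gamma|\le t^{-1/3}$ and let $x'$ be a point of this ball with $f(x')=y$. Within distance $(R+2\sqrt n)h_t$ of $x'$, the set $L(y)$ agrees with $\{u^{\rm T}(x-x')\ge0\}$ outside a slab of width $O(\varepsilon h_t)$. By the choice of $R$, some cell centre $o$ within $(R+\frac12\sqrt n)h_t$ of $x'$ satisfies
$$|u^{\rm T}(x'-o)/h_t-s|\le\varepsilon.$$
In the block of $3^n$ cells around $o$, the set $L(y)$ then occupies the fractions $\frac12+G_u(u^{\rm T}p-s)+O(\varepsilon)$. Varying $x'$, we obtain at least $ch_t^{1-n}=t^{1-1/n-o(1)}$ disjoint blocks of this kind.

Condition on $\hat y_t=y$ and on the sample point with this value, and discard any block that contains this point. The other reduced sample points are independent and uniform on $L(y)$. Replace them by a Poisson sample, whose intensity is $(1+o(1))t$. By Stirling's formula, a cell with fraction $\frac12+z$ is empty with probability at least $t^{-\sigma\psi_+(z)-o(1)}$. If $z$ is bounded away from $-\frac12$, it is full with probability at least $t^{-\sigma\psi_-(z)-o(1)}$.

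For small $\varepsilon$ there is thus a $\delta>0$ such that, independently for each block, exactly the central cell is full with probability at least $t^{-1+1/n+\delta}$. By the Poisson comparison, the actual sample has no such block with probability at most $3\sqrt t\exp(-t^{\delta/2})$. This is summable, and $|\hat y_t-y_\gamma|\le t^{-1/3}$ eventually. An isolated full cell in our ball contains no minimum, so it causes a search. We have established the following dichotomy.

**Theorem 8.** *Under (A) and the above conventions on $\tau$ and $\upsilon$, the following holds with probability 1. If $\sigma>\sigma_n$, Mode Analysis starts finitely many local searches. If $\sigma<\sigma_n$, it starts one in every sufficiently late iteration.* □

By (15), $\sigma_n<1/I<6.52$ in every dimension. We now evaluate $\sigma_n$ more precisely.

### 4.2. The plane

We show that $J_2=3I$. In view of (15), only the lower bound is needed. By symmetry and continuity we may take $u=(1,a)$ with $0<a\le1$. Put $b=(1-a)/2$, $G=G_u$ and $\Psi=\psi_+\circ G$. Then $G(x)=x$ on $[0,b]$, and $G(b+x)=b+x-x^2/(2a)$ for $0\le x\le a$.

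We may assume $s<a+b$, so that the term $p=(1,1)$ of (13) equals $I$. It remains to prove that
$$\psi(-G(s))+\Psi(1-s)+\Psi(2b-s)+\Psi(a-s)\ge2I. \tag{17}$$

Three estimates will be used. Since $\psi'\le\frac12$,
$$0\le\Psi'\le\tfrac12,\qquad \Psi(x)\ge I-(a+b-x)_+^2/(4a). \tag{18}$$
By Jensen's inequality,
$$\psi(z)=z^2\int_0^1\frac{2r\,dr}{1+2rz}\ \ge\ \frac{z^2}{1+4z/3}\ \ge\ z^2-\tfrac43z^3. \tag{19}$$
For $0\le x<a$ we have $1-2G(b+x)=a(1-x/a)^2$, and expanding the logarithm gives
$$\psi(-G(b+x))\ge\psi(-b)+\frac{2bx}a+\frac{x^2}{2a}+\frac{x^2}{2a^2}. \tag{20}$$
Note also that $\Psi(1-s)=I$ when $s\le b$. There are four cases.

(i) Let $a\ge\frac12$ and $s=b+x\ge b$. Apply (20) to the first term of (17), and (18) to the second and fourth. The third is at least $\psi(b)-2bx$, and $\psi(b)+\psi(-b)\ge2b^2$. The left side of (17) therefore exceeds $2I$ by at least
$$(2-1/a)(b^2-bx)+x^2/(2a^2)\ge-\tfrac14x^2+\tfrac12x^2\ge0.$$

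(ii) Let $a\ge\frac12$ and $s=b-x\le b$. By (18), the fourth term is at least $I-b^2-s^2$. As $x\le b\le\frac14$, we have $G(b+x)\ge b+\frac34x$ and $\psi'(b)\ge\frac43b$. By convexity and (19), the first and third terms sum to at least
$$\psi(-s)+\psi(b)+bx\ge s^2+b^2-4b^2x+bx\ge s^2+b^2.$$

(iii) Let $a\le\frac12$ and $s\le b$. Write $s=b-a(1-\theta)$ with $\theta\le1$. If $\theta\le0$, the third term equals $I$ and we are done. Otherwise it is at least $I-a\theta^2/4$. Put $z=\max\{G(a-s),0\}$. By (19) and the Cauchy–Schwarz inequality, the first and fourth terms sum to at least
$$\frac{3(2s+z)^2}{15-16s+4z},$$
an expression that increases with $z\ge-2s$.

Since $a\le2b$, we have $a-s-b\le a(1-\theta)$, and hence $z\ge z^*:=a-s-\frac12a(1-\theta)^2$. Moreover,
$$2s+z^*\ge\theta\,(a+b+b(1-\theta)),\qquad 15-16s+4z^*\le5+14a+20a(1-\theta).$$
It thus suffices to show that
$$12(a+b+b(1-\theta))^2\ge5a+14a^2+20a^2(1-\theta).$$
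The difference of the two sides is at least $3+a-11a^2+(6-26a^2)(1-\theta)\ge\frac34-\frac12>0$.

(iv) Let $a\le\frac12$ and $s=b+x\ge b$. Compare with $s=b$, which is covered by (iii). By (20), the first term gains at least $x+x^2/(4a)$. By (18), the second loses at most $x^2/(4a)$ and the other two lose at most $x/2$ each.

This proves (17), and with it the next theorem.

**Theorem 9.** *In the plane, $\sigma_2=1/(3-3\log2)=1.086\ldots$.* □

### 4.3. High dimensions

Define
$$\zeta=\tfrac12(1+\sqrt{13}),\qquad\lambda=(\zeta^{-1}+1+\zeta)/\sqrt\zeta=2.4626\ldots.$$
The distribution on $\{-1,0,1\}$ with weights proportional to $\zeta^{-1},1,\zeta$ has mean $\frac12$ and variance $\nu=0.4824\ldots$. For $j\in\mathbb Z-n/2$, let $D_j=\{p\in D\mid\sum p_i=n/2+j\}$. Then
$$|D_j|=\lambda^n\zeta^{-j}\pi_n(j), \tag{21}$$
where $\pi_n(j)$ is the probability that $n$ independent variables with this distribution sum to $n/2+j$. By the local limit theorem (Petrov, 1975, Chapter VII), $\pi_n(j)=O(n^{-1/2})$ uniformly in $j$, and $\pi_n(j)\sim(2\pi\nu n)^{-1/2}$ for bounded $j$. We claim that
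$$J_n\sim\frac6{\pi n}\sum_{j>0}j^2|D_j|. \tag{22}$$

For the upper bound take $u=\mathbf 1=(1,\ldots,1)$ and $s=n/2-1/n$. The half-space cuts a corner of volume $n^{-n}/n!$ from the central cube. The first term of (13) is therefore $O(n\log n)$, which is negligible. By the local limit theorem for densities, $\max G_{\mathbf 1}'\sim\sqrt{6/(\pi n)}$. As $\psi(z)\le z^2$ for $z\ge0$, the remaining terms sum to at most
$$(1+o(1))\frac6{\pi n}\sum_{j\ge0}(j+1/n)^2|D_j|.$$
By (21), this is asymptotic to the right side of (22).

For the lower bound we may assume $u_i\ge0$, $\sum u_i=n$ and $s<n/2$. Put $q=u-\mathbf 1$. For $p$ uniform on $D_j$, let $Y=q^{\rm T}p$. Then $\mathrm EY=0$ and $u^{\rm T}p-s\ge j+Y$. By (21), it suffices to show that for each fixed $j>0$, along any sequence of such vectors $u$ with $n\to\infty$,
$$\liminf\ n\,\mathrm E\,\psi_+(G_u(j+Y))\ge6j^2/\pi. \tag{23}$$

Condition on the numbers of coordinates of $p$ equal to $1$ and to $-1$, and let $\bar p=\frac12+j/n$. The variance of $Y$ is then $\|q\|^2\sum(p_i-\bar p)^2/(n-1)$. Since $\sum p_i^2\ge\sum p_i$, this lies between $\frac15\|q\|^2$ and $2\|q\|^2$ for large $n$.

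Furthermore, $Y$ is the difference of two sums drawn without replacement from the $q_i$. The expectation of a convex function of such a sum is at most its value for sampling with replacement (Hoeffding, 1963, Theorem 4). Each sum thus has fourth moment at most $4\|q\|^4$, so $\mathrm EY^4\le64\|q\|^4$. Hölder's inequality gives $\mathrm EY_+=\frac12\mathrm E|Y|\ge c\|q\|$. The Paley–Zygmund inequality then gives, with an absolute constant $c$,
$$\Pr[Y\ge c\|q\|]\ge c. \tag{24}$$

The function $G_u$ is concave on $[0,\infty)$, because its derivative is a symmetric log-concave density. Chebyshev's inequality gives $G_u(\|u\|)\ge\frac13$. Hence $G_u(x)\ge\frac13\min\{1,x/\|u\|\}$ for $x\ge0$, where $\|u\|^2=n+\|q\|^2$. After passing to a subsequence there are two possibilities.

If $\|q\|\to\infty$, then (19) and (24) bound the expression in (23) from below by $cn\|q\|^2/(n+\|q\|^2)$, which tends to infinity.

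If $\|q\|$ is bounded, the central limit theorem gives $G_u(\varepsilon\sqrt n)\to\Phi(\sqrt{12}\,\varepsilon)-\frac12$ for every $\varepsilon>0$, where $\Phi$ is the normal distribution function. By concavity, $G_u(x)\ge(1-o(1))\,x\sqrt{6/(\pi n)}$ uniformly on any fixed interval $[0,R]$. Since $\psi(z)\sim z^2$ as $z\to0$, the expression in (23) is at least
$$\Big(\frac6\pi-o(1)\Big)\mathrm E\min\{(j+Y)_+,R\}^2\ \ge\ \Big(\frac6\pi-o(1)\Big)\Big(j-\frac{\mathrm E(j+Y)^2}R\Big)_+^2 .$$
Letting $R\to\infty$ proves (23), and hence (22). Substitution of (21) gives our last result.

**Theorem 10.** *As $n\to\infty$,*
$$\sigma_n\sim\frac{n^{3/2}}{A\lambda^n},\qquad A=\frac6{\pi\sqrt{2\pi\nu}}\sum_{j>0,\ j\in\mathbb Z-n/2}j^2\zeta^{-j}.$$
*Here $A=3.77\ldots$ for even $n$ and $A=3.78\ldots$ for odd $n$.* □

## 5. Concluding remarks

For both methods the critical volume is set at the boundary of the level set. A shell of Density Clustering is too thin to hold a point near the tip of a well. In the plane, the required volume is further increased by the use of a sample quantile. If the sample were cut at the true level $y_\gamma$, the net in Section 3.2 would have one element, and $\ell_t=\log\log t$ would suffice for $n=2$ as well.

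The small constant of Mode Analysis is due to its diagonal neighbours. Suppose that only cells with a common facet were linked. For $u=\mathbf 1$ and $s=1$, an isolated full cell would then cost only $\psi(G_{\mathbf 1}(-1))\sim6/(\pi n)$. The second half of the proof of Theorem 8 would yield infinitely many searches for all $\sigma$ up to $(\pi/6-o(1))n$.

The results have limitations. They leave open the cases $\sigma=1/\kappa$ and $\sigma=\sigma_n$. Without separated wells, Theorem 5 bounds the number of searches, but one ellipsoid may still absorb another component and hide its minima. Finally, the sample size tends to infinity before the dimension does. For large $n$, the expected cell count $\sigma_n\log t$ is small at every practical sample size, so Theorem 10 should not be read as a tuning rule.
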